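# Approximate formulations for 0-1 knapsack sets with few extra variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that for each fixed $0<\epsilon<1/2$, polynomial-size linear formulations that approximate an $n$-item 0-1 knapsack set within a factor $1-\epsilon$, for all nonnegative objectives, need $\Theta(n/\log n)$ extra variables in the worst case. More generally, with $d$ extra variables the worst-case number of constraints is $2^{\Theta(\log n+n/(d+1))}$, with constants depending on $\epsilon$. For two knapsack rows and small fixed $\epsilon$, as many as $n^{\Omega(1/\epsilon)}$ extra variables can be necessary, even if $2^{n^{1/7}}$ constraints are allowed.

**Keywords:** Integer Programming, Extended Formulations, Knapsack Polytope.

## 1 Introduction

Given nonnegative numbers $a_0,a_1,\dots,a_n$, let

$$\mathcal F=\Big\{x\in\{0,1\}^n:\ \sum_{j=1}^n a_jx_j\le a_0\Big\},\tag{1}$$

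and write $W(w)=\max\{w^Tx:x\in\mathcal F\}$. We study systems

$$Ax+A'x'\le b,\qquad x'\in R^d,\tag{2}$$

with $d$ *extra variables* and $m$ inequalities, bounds included. Let $Q$ be the projection of (2) to the $x$ variables. We call (2) an *$\epsilon$-approximate formulation* of $\mathcal F$ if $\mathcal F\subseteq Q$ and

$$W(w)\ \ge\ (1-\epsilon)\max\{w^Tx:x\in Q\}\qquad\text{for all } w\in R^n_+ .$$

Logarithms are to base 2. Our main result is the following.

**Theorem 1.1** *Let $0<\epsilon<1$, $n\ge2$ and $d\ge 0$. Every set (1) has an $\epsilon$-approximate formulation with at most $d$ extra variables and at most*

$$(n/\epsilon)^{O(\epsilon^{-3})}\cdot 2^{O(\epsilon^{-6}\,n/(d+1))}$$

*constraints. The implied constants are absolute.*

For fixed $\epsilon<1/2$ this is best possible, up to a constant factor in the exponent.

**Theorem 1.2** *For each $0<\epsilon<1/2$ there is $\gamma>0$ such that, for all sufficiently large $n$, some set (1) has the following property. Every $\epsilon$-approximate formulation with $d$ extra variables has at least $\max\{n,\,2^{\gamma n/(d+1)}\}$ constraints.*

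The definition also applies to sets of 0-1 vectors that satisfy two knapsack rows, both with nonnegative coefficients. Here the answer is very different.

**Theorem 1.3** *There is an absolute constant $\gamma_0>0$ such that, for each $0<\epsilon\le\gamma_0$ and all sufficiently large $n$, some two-row knapsack set on $n$ items has the following property. Every $\epsilon$-approximate formulation with at most $2^{n^{1/7}}$ constraints has at least $n^{\gamma_0/\epsilon}$ extra variables.*

### 1.1 Motivation

Bienstock [2] considers two ways of strengthening a knapsack row. One is to add polynomially many inequalities in the original variables. The other, proposed by Van Vyve and Wolsey [19], allows new variables as well. He carries out the second by a disjunction over the $\lceil 1/\epsilon\rceil$ heaviest items of a solution, which creates $O(\epsilon^{-1}n^{1+\lceil1/\epsilon\rceil})$ variables. The first, asked about again in [3], was ruled out by Faenza and Sanità [9]. For $\epsilon<2/27$ they give instances that need $n^{\Omega(\sqrt n)}$ inequalities in the original space.

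So some extra variables are unavoidable, and we ask how many. For small fixed $\epsilon$ and polynomially many constraints, these results and Lemma 1.4 below place the answer between $\Omega(\sqrt n)$ and $O(n^{1+\lceil 1/\epsilon\rceil})$. We know of no earlier work on this gap. Our theorems give the following picture.

(a) For $\epsilon\ge1/2$ no extra variables are needed. As is well known, the continuous relaxation suffices once the items with $a_j>a_0$ are fixed to zero.

(b) For fixed $\epsilon<1/2$, there is a formulation with at most $n/\log n$ extra variables and $n^{O(\epsilon^{-6})}$ constraints. Conversely, $n^C$ constraints require $\Omega_\epsilon(n/(C\log n))$ extra variables in the worst case. In particular, a row can be strengthened at polynomial cost using fewer new variables than it has items.

(c) For two rows, Pritchard's extension [17] of Bienstock's disjunction has $n^{O(1/\epsilon)}$ variables and constraints. For small $\epsilon$ its number of variables is optimal up to a constant in the exponent, even among formulations with far more constraints.

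Theorem 1.1 has two limitations. Its number of constraints depends on $\epsilon$ less favorably than that of [2]. It is also an existence statement, and we make no claim about the time needed to write the system down.

Conforti, Di Summa and Faenza [6] studied the number of extra variables needed for the convex hull of two general polytopes, both exactly and approximately. A trade-off of the same shape as ours is known for CNF encodings of parity [8]. Recent approximate formulations for general packing problems [7] enumerate small sets of items, as [2] does, and are designed to control total size.

### 1.2 Trading variables for constraints

A standard argument limits what one extra variable can save; compare [6].

**Lemma 1.4** *The projection of (2) is described by at most $m^{d+1}$ inequalities.*

*Proof.* By Farkas' lemma, $Q$ is described by the inequalities $y^TAx\le y^Tb$, where $y$ ranges over the extreme rays of $\{y\ge0:y^TA'=0\}$. Such a ray has at most $d+1$ nonzero entries and is determined by its support. ■

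In the other direction, recall [16] that the sum of the $s$ largest entries of $x\in R^n_+$ equals

$$\min_{\theta\ge0}\Big\{s\theta+\sum_j(x_j-\theta)^+\Big\}.\tag{3}$$

The usual linearization has one variable for each term $(x_j-\theta)^+$. We can instead use one variable for a group of $L$ terms, at the price of $2^L$ inequalities.

We will need weighted versions of (3) at many scales, and one item can take part in order $\log n$ of them. This would cancel the saving from groups of size $\log n$. The next lemma lets us treat (3) more cheaply when $s$ is small. It rests on the usual random construction of lossless expanders [18], applied much as in sparse recovery [1].

**Lemma 1.5** *Let $H\ge2$ and $1\le s\le N$ be integers, and let $\kappa=208$. An $N$-element set has at most $2^{\kappa\sqrt{sN}}$ subsets of size at most $s$. Moreover, there are an integer $D\ge1$ and a list of nonempty subsets $K$, called cells, such that*

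*(i) each element lies in at most $D$ cells;*

*(ii) $\sum_K\log(1+|K|)\le\kappa H^2\sqrt{sN}$;*

*(iii) for every $z\in R^N_+$ and every set $S$ with $|S|\le s$,*

$$\frac1D\sum_K\max_{j\in K}z_j\ \ge\ \Big(1-\frac1H\Big)\sum_{j\in S}z_j .$$

*Proof.* Put $r=\lceil\log(N/s)\rceil+4$. Since $(5+\log y)^2\le26\sqrt y$ for $y\ge1$, we have $sr^2\le26\sqrt{sN}$. The first claim follows because there are at most $(eN/s)^s\le 2^{sr}$ such subsets.

Let $D=Hr$ and $M=8H^2rs$. Each element makes $D$ independent uniform choices among $M$ cells and joins the cells chosen. This gives (i). By concavity, the sum in (ii) is at most $M\log(1+ND/M)\le Mr$, which gives (ii).

Fix a set of $t\le s$ elements and expose its $Dt$ choices in turn. Each repeats an earlier choice with conditional probability at most $Dt/M$. The probability of at least $rt$ repeats is therefore at most

$$\binom{Dt}{rt}\Big(\frac{Dt}{M}\Big)^{rt}\le\Big(\frac t{2s}\Big)^{rt}\le\Big(\frac t{16N}\Big)^t .$$

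There are at most $(eN/t)^t$ such sets, and $\sum_{t\ge1}(e/16)^t<1$. So for some outcome, every set of $t\le s$ elements meets at least $(1-1/H)Dt$ cells. Discard the empty cells. Applying this bound to $\{j\in S:z_j>\xi\}$ and integrating over $\xi\ge0$ gives (iii). ■

## 2 The construction

Items with $a_j>a_0$ are fixed to zero, and items with $a_j=0$ receive only the bounds $0\le x_j\le1$. It suffices to treat the remaining items, so we assume

$$0<a_1\le\dots\le a_n\le a_0=1 .$$

Let $H=\lceil16/\epsilon\rceil$ and $\delta=1/H$, and let $L\ge\log(n+1)$ be a parameter. We write $v(S)=\sum_{j\in S}v_j$, and call a set $J$ *feasible* if $a(J)\le1$.

Our plan is to enumerate approximate descriptions of objectives. As in the classical approximation schemes [13, 15], we separate large profits from small ones. After rounding, the large profits are dominated by a step function of the index $j$ with few exceptions, and there are only polynomially many such functions.

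The small profits cannot be enumerated in this way. Their contribution, however, is essentially bounded by a sum of $O(H)$ expressions of the form

$$\max\Big\{\sum_{j\in S}a_jx_j:\ a(S)\le c\Big\}.$$

The extra variables serve only to bound these expressions, and they are shared by all objectives.

### 2.1 Formal description

A *scale* is a number $\tau=(1+\delta)^{-g}$ with $g=0,1,2,\dots$ The *budgets* at scale $\tau$ are $\delta\tau,2\delta\tau,\dots,\tau$. At this scale, item $j$ is

- *large* if $a_j>\delta^2\tau$;
- *negligible* if it is not large and $a_1+\dots+a_j\le\delta\tau$;
- *active* otherwise.

The negligible items have total weight at most $\delta\tau$. Let $R_\tau$ be the set of active items.

For $i\ge1$ let $C_i=\{j:2^{-i}<a_j\le2^{1-i}\}$ and $n_i=|C_i|$. Whenever $C_i\cap R_\tau\ne\emptyset$, apply Lemma 1.5 to this set, with

$$s=\min\{|C_i\cap R_\tau|,\ \lfloor2^i\tau\rfloor\}\ \ge 1 .$$

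A subset of $R_\tau$ of weight at most $\tau$ contains at most $s$ items of $C_i$. The cells obtained in this way, over all $i$, are the *cells of scale* $\tau$. We write $D_K$ for the integer $D$ that comes with cell $K$. Put

$$E_\tau=\kappa H^2\sum_{i:\ C_i\cap R_\tau\ne\emptyset}\sqrt{2^i\tau\, n_i}\,.$$

By Lemma 1.5, $R_\tau$ has at most $2^{E_\tau}$ subsets of weight at most $\tau$, and its cells satisfy $\sum_K\log(1+|K|)\le E_\tau$.

For each scale $\tau$ and budget $c$ we now define a family $\mathcal L_{\tau,c}$ of at most $2^L$ linear forms in $(x,x')$.

**(a)** Suppose $E_\tau\le L$. We introduce no variables, and $\mathcal L_{\tau,c}$ consists of the forms $\sum_{j\in S}a_jx_j$ with $S\subseteq R_\tau$ and $a(S)\le c$.

**(b)** Suppose $E_\tau>L$. Partition the cells of scale $\tau$ into as few *bins* $B$ as possible, subject to $\sum_{K\in B}\log(1+|K|)\le L$. No two bins can be merged, so there are at most $2E_\tau/L+1\le3E_\tau/L$ bins.

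For each budget $c$ we introduce a variable $\theta$ and one variable $u_B$ per bin. These variables belong to the pair $(\tau,c)$, which we omit from the notation. We impose

$$\theta\ge0,\qquad u_B\ \ge\ \sum_{K\in B'}\frac{a_{j(K)}}{D_K}\,\big(x_{j(K)}-\theta\big)\tag{4}$$

for each bin $B$, each $B'\subseteq B$, and each choice of items $j(K)\in K$ for $K\in B'$. The family $\mathcal L_{\tau,c}$ consists of the single form $c\,\theta+\sum_Bu_B$.

**(c)** Call $v\in R^n$ *simple* if $\{1,\dots,n\}$ splits into at most $7H^3$ intervals on each of which $v_j=\alpha+\lambda a_j$, for constants $\alpha,\lambda\in\{0,\delta^4,2\delta^4,\dots,2\}$.

Take any simple $v$ and any list of triples $(\tau_h,c_h,\ell_h)$, $1\le h\le r$, where $0\le r\le2H$, $R_{\tau_h}\ne\emptyset$, $c_h$ is a budget at scale $\tau_h$, and $\ell_h\in\mathcal L_{\tau_h,c_h}$. We impose

$$v^Tx+\delta\sum_{h=1}^r\frac{\ell_h(x,x')}{\tau_h}\ \le\ \max_{J\text{ feasible}}\Big\{v(J)+\delta\sum_{h=1}^r\frac{\min\{c_h,\ a(J\cap R_{\tau_h})\}}{\tau_h}\Big\}.\tag{5}$$

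Finally, we impose

$$0\le x_j\le1\quad(1\le j\le n),\qquad \sum_{j=1}^na_jx_j\le1.\tag{6}$$

**Lemma 2.1** *System (4)-(6) has at most $\kappa'H^5n/L$ extra variables, where $\kappa'$ is an absolute constant. It has at most $(nH)^{O(H^3)}2^{2HL}$ constraints.*

*Proof.* Let $\omega_i$ be the total weight of the items with $a_j\le2^{1-i}$. If $C_i\cap R_\tau\neq\emptyset$, then $\tau<H\omega_i$. Since $(1+\delta)^{-1/2}\le1-\delta/4$, the sum of $\sqrt\tau$ over these scales is at most $4H\sqrt{H\omega_i}$. Each item contributes at most 4 to $\sum_{i\ge1}2^i\omega_i$. Hence, by the Cauchy-Schwarz inequality,

$$\sum_\tau E_\tau\ \le\ 4\kappa H^{7/2}\sum_i\sqrt{n_i\cdot2^i\omega_i}\ \le\ 8\kappa H^{7/2}n .$$

A scale treated in (b) has at most $H(1+3E_\tau/L)\le4HE_\tau/L$ variables. This proves the first claim.

There are at most $2^L$ constraints (4) per extra variable, and there are $(nH)^{O(H^3)}$ simple vectors. Item $j$ is active only if $H^2a_j\le\tau<Hna_j$, so at most $n(1+H\log n)$ scales have $R_\tau\neq\emptyset$. Each triple in (c) can thus be chosen in at most $n(1+H\log n)H2^L$ ways. The second claim follows. ■

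**Lemma 2.2** *The projection of (4)-(6) contains $\mathcal F$.*

*Proof.* Let $x$ be the incidence vector of a feasible set $J$. It is enough to satisfy (4) in such a way that

$$\ell(x,x')\le\min\{c,\ a(J\cap R_\tau)\}\qquad\text{for all }\tau,\ c\text{ and }\ell\in\mathcal L_{\tau,c}.$$

In case (a) this is automatic. In case (b), if $a(J\cap R_\tau)\ge c$, set $\theta=1$ and all $u_B=0$. Otherwise set $\theta=0$ and $u_B=\sum_{K\in B}a(J\cap K)/D_K$. Then (4) holds, and $\sum_Bu_B\le a(J\cap R_\tau)$ by Lemma 1.5(i). ■

**Lemma 2.3** *Suppose $(x,x')$ satisfies (4) and (6). Let $c$ be a budget at scale $\tau$, and let $S\subseteq R_\tau$ have $a(S)\le c$. Then some $\ell\in\mathcal L_{\tau,c}$ satisfies $\ell(x,x')\ge(1-\delta)\sum_{j\in S}a_jx_j$.*

*Proof.* Case (a) is immediate. In case (b) put $z_j=a_j(x_j-\theta)^+$. By (4), and by Lemma 1.5(iii) applied to each $S\cap C_i$,

$$\sum_Bu_B\ \ge\ \sum_K\frac1{D_K}\max_{j\in K}z_j\ \ge\ (1-\delta)\sum_{j\in S}a_j(x_j-\theta).$$

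Now add $c\,\theta\ge(1-\delta)a(S)\theta$. ■

For the rest of this section fix a nonzero $w\in R^n_+$, scaled so that $W(w)=1$. Every single item is feasible, so $w_j\le1$. The next lemma deals with the large profits.

**Lemma 2.4** *There are an index $t$, a set $X$ of at most $H^3$ items, and a vector $p\in[0,1]^n$ of multiples of $\delta^2$ with the following properties. Write $U=\{1,\dots,t\}\setminus X$ and*

$$G(c)=\max\Big\{\sum_{j\in U}w_jz_j:\ z\in[0,1]^U,\ \sum_{j\in U}a_jz_j\le c\Big\}.$$

*(i) We have $p_j=0$ for $j\in U$ and $p_j\ge w_j$ for $j\notin U$. Outside $X$, $p$ agrees with a function that is constant on each of at most $H^2$ intervals covering $\{1,\dots,n\}$.*

*(ii) $G(1)\le1+\delta$, and $p(J)+G(a(J\cap U))\le1+2\delta$ for every feasible $J$.*

*(iii) $a((J\setminus U)\cap R_\tau)\le\delta\tau$ for every feasible $J$ and every scale $\tau$.*

*Proof.* Call $j$ *valuable* if $w_j>\delta$. A feasible set contains fewer than $H$ valuable items. The *level* of a valuable item is $w_j$ rounded up to a multiple of $\delta^2$. There are fewer than $H^2$ levels.

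Let $X$ contain the first $H$ items of each level, or all items of the level if there are fewer. Call a level $\pi$ *full* if it has at least $H$ items, and let $t_\pi$ be the index of the $H$-th one. These $H$ items do not fit together, so $a_{t_\pi}>\delta$. Let $t$ be the least $t_\pi$, or $n$ if no level is full.

For $j\in X$ let $p_j$ be the level of $j$. For $j\notin X$ let

$$p_j=\max\{\pi:\ \pi\text{ is full and }t_\pi<j\},$$

where an empty maximum is 0.

(i) A valuable item $j\notin X$ has a full level $\pi$ with $t_\pi<j$. So $j\notin U$ and $p_j\ge\pi\ge w_j$. Any other item outside $U\cup X$ has $p_j>\delta\ge w_j$. The remaining assertions hold by definition.

(ii) We have just seen that $w_j\le\delta$ on $U$. A vertex of the linear program defining $G(c)$ has at most one fractional entry. Rounding it down gives a set $Z_c\subseteq U$ with $a(Z_c)\le c$ and $w(Z_c)\ge G(c)-\delta$. In particular, $G(1)\le1+\delta$.

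Suppose a feasible $J$ contains an item $j\notin U\cup X$, and let $\pi=p_j$. One of the $H$ items of $X$ of level $\pi$ is missing from $J$, and it is no heavier than $j$. Exchanging $j$ for it preserves feasibility, $p(J)$ and $J\cap U$. We may therefore assume $J\subseteq U\cup X$. With $c=a(J\cap U)$, the set $(J\cap X)\cup Z_c$ is feasible, so

$$p(J)+G(c)\ \le\ w(J\cap X)+H\delta^2+w(Z_c)+\delta\ \le\ 1+2\delta .$$

(iii) Items outside $U\cup X$ weigh more than $\delta$, so they are never active. Fewer than $H$ items of $J$ lie in $X$, and each active one weighs at most $\delta^2\tau$. ■

We turn to the small profits. For $x\in[0,1]^n$ and $\tau>0$ define

$$T_x(\tau)=\max\Big\{\sum_{j\in U}a_jx_jz_j:\ z\in[0,1]^U,\ \sum_{j\in U}a_jz_j\le\tau\Big\}.\tag{7}$$

This function of $\tau$ is nondecreasing and concave, and $0\le T_x(\tau)\le\tau$. Hence $T_x(\tau)/\tau$ is nonincreasing.

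**Lemma 2.5** *There are a multiple $\lambda\in[0,2]$ of $\delta$ and scales $\tau_1,\dots,\tau_r$, with $r\le2H$, such that*

$$\lambda c+\delta\sum_{h=1}^r\frac{\min\{\tau_h,c\}}{\tau_h}\ \le\ G(c)\qquad\text{for }0\le c\le1,\tag{8}$$

*and, for every $x$ satisfying (6),*

$$\sum_{j\in U}w_jx_j\ \le\ \lambda\sum_{j\in U}a_jx_j+\delta\sum_{h=1}^r\frac{T_x(\tau_h)}{\tau_h}+4\delta.\tag{9}$$

*Proof.* For $\mu\ge0$ let $S_\mu=\{j\in U:w_j>\mu a_j\}$. Then

$$\sum_{j\in U}w_jx_j=\int_0^\infty\sum_{j\in S_\mu}a_jx_j\,d\mu,\qquad G(c)=\int_0^\infty\min\{a(S_\mu),c\}\,d\mu .$$

The second identity is the first, applied to the greedy solution for $G(c)$.

Let $\mu_0$ be the least $\mu\ge0$ with $a(S_\mu)\le1$. Define a finitely supported measure $\nu$ on $(0,1]$ by giving the point $y$ a mass of $y$ times the length of $\{\mu:a(S_\mu)=y\}$. For $0\le c\le1$ we obtain

$$G(c)=\mu_0c+\int\frac{\min\{y,c\}}y\,d\nu(y),\qquad \sum_{j\in U}w_jx_j\le\mu_0\sum_{j\in U}a_jx_j+\int\frac{T_x(y)}y\,d\nu(y).\tag{10}$$

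Taking $c=1$ shows that the total mass $|\nu|$ satisfies $\mu_0+|\nu|\le1+\delta$.

Let $r=\lfloor|\nu|/\delta\rfloor$. For $1\le h\le r$, let $y_h$ be the least $y$ with $\nu((0,y])\ge h\delta$. Cutting $\nu$ into consecutive pieces of mass $\delta$ shows that every nonincreasing $f:(0,1]\to[0,1]$ satisfies

$$\delta\sum_hf(y_h)\ \le\ \int f\,d\nu\ \le\ \delta\sum_hf(y_h)+\delta.\tag{11}$$

Let $\tau_h$ be the least scale that is at least $y_h$, and let $\lambda$ be $\mu_0$ rounded down to a multiple of $\delta$. Then (8) follows from (10) and (11) with $f(y)=\min\{y,c\}/y$.

For (9), take $f(y)=T_x(y)/y$ and note that $f(y_h)\le(1+\delta)f(\tau_h)\le f(\tau_h)+\delta$. Rounding $\mu_0$ costs at most $\delta$, using (11) costs at most $\delta$, and rounding the $y_h$ costs at most $r\delta^2\le2\delta$. ■

**Lemma 2.6** *If $(x,x')$ satisfies (4)-(6), then $w^Tx\le1+16\delta$.*

*Proof.* We select one inequality (5), depending on $w$ and $(x,x')$. Take $\lambda,\tau_1,\dots,\tau_r$ from Lemma 2.5. Fix $h$, write $\tau=\tau_h$, and let $z$ be an optimal vertex in (7). It has at most one fractional entry. We make three choices.

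- If $j\in U$ is large at scale $\tau$, let $q^h_j$ be $a_jz_j/\tau$ rounded down to a multiple of $\delta^3$. For all other $j$, let $q^h_j=0$. At most $H^2$ large items have $z_j>0$.
- Let $S=\{j\in U\cap R_\tau:z_j=1\}$, and let $c_h$ be the least budget with $c_h\ge a(S)$.
- Let $\ell_h\in\mathcal L_{\tau,c_h}$ be the form that Lemma 2.3 gives for $S$.

First, we have

$$\frac{T_x(\tau)}\tau\ \le\ (q^h)^Tx+\frac{\ell_h(x,x')}\tau+4\delta.\tag{12}$$

Indeed, there are four losses, each at most $\delta$. They come from rounding the large items, omitting the negligible items, omitting a fractional active item, and the factor $1-\delta$ in Lemma 2.3.

Second, every feasible $J$ satisfies

$$\tau\,q^h(J)+\min\{c_h,\ a(J\cap R_\tau)\}\ \le\ \min\{\tau,\ a(J\cap U)\}+\delta\tau.\tag{13}$$

The left side is at most $\tau+\delta\tau$, because $\tau q^h_j\le a_jz_j$, $c_h\le a(S)+\delta\tau$ and $\sum_{j\in U}a_jz_j\le\tau$. It is also at most $a(J\cap U)+\delta\tau$. This follows from $\tau q^h_j\le a_j$, the fact that large items are not active, and Lemma 2.4(iii).

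Now define

$$v_j=\lambda a_j+\delta\sum_hq^h_j\quad(j\in U),\qquad v_j=p_j\quad(j\notin U).$$

The set $X$ and the supports of the $q^h$ together contain at most $3H^3$ indices. Away from them, $v_j=\lambda a_j$ for $j\le t$, and $v$ agrees with the step function of Lemma 2.4(i) for $j>t$. So $H^2+1+6H^3\le7H^3$ intervals suffice. All constants involved are multiples of $\delta^4$ in $[0,2]$. Thus $v$ is simple.

It follows that (5) holds for $v$ and the triples $(\tau_h,c_h,\ell_h)$. Triples with $R_{\tau_h}=\emptyset$ may be included, since they contribute zero to both sides. By (13), (8) and Lemma 2.4(ii), the right side of (5) is at most

$$\max_{J\text{ feasible}}\big\{p(J)+G(a(J\cap U))\big\}+r\delta^2\ \le\ 1+4\delta .$$

By Lemma 2.4(i), (9) and (12), $w^Tx$ exceeds the left side of (5) by at most $4\delta+4r\delta^2\le12\delta$. ■

Since $1+16\delta\le1+\epsilon\le1/(1-\epsilon)$, Lemmas 2.2 and 2.6 show that (4)-(6) is an $\epsilon$-approximate formulation. Choose

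$$L=\log(n+1)+\kappa'H^5n/(d+1).$$

By Lemma 2.1 there are then fewer than $d+1$ extra variables, and the number of constraints is as stated in Theorem 1.1. ■

## 3 Lower bounds

### 3.1 One row

We prove Theorem 1.2. As in [9], the instance has one heavy item and many identical light ones. We test it against random sets, where [9] uses a combinatorial design.

Since $\epsilon<1/2$, we can choose $\rho,\eta\in(0,1)$ with $(1-\epsilon)\rho(2-\eta)>1$. Put

$$\sigma=(1-\rho)/2,\qquad N=n-1,\qquad k=\lfloor\eta\sigma N/2\rfloor,$$

and take $n$ large. The knapsack row is

$$\sum_{j=1}^Nx_j+(N-k)x_n\le N .$$

Let $S$ contain each of $1,\dots,N$ independently with probability $\sigma$. Let $x^S$ equal $\rho$ on $S\cup\{n\}$ and 0 elsewhere.

**Lemma 3.1** *Any inequality valid for $\mathcal F$ is violated by $x^S$ with probability at most $e^{-\sigma k/3}$.*

*Proof.* Let the inequality be $g^Tx\le\beta$. Replacing negative coefficients by zero preserves both validity and violation, so assume $g\ge0$. If $\beta=0$, then $g=0$ and there is nothing to prove. So assume $\beta=1$.

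Let $K$ index the $k$ largest of $g_1,\dots,g_N$. Validity gives $\sum_{j\le N}g_j\le1$ and $g_n+g(K)\le1$. If $x^S$ violates the inequality, then $g(S\setminus K)>1-\rho=2\sigma$.

For $j\le N$ outside $K$ we have $g_j\le1/k$. So $k\,g(S\setminus K)$ is a sum of independent $[0,1]$-valued random variables, with mean at most $\sigma k$. By the Chernoff bound it exceeds $2\sigma k$ with probability at most $e^{-\sigma k/3}$. ■

With probability at least $1/2$ we have $|S|\ge\sigma N/2$, and hence $k\le\eta|S|$. In that event give profit 1 to the items of $S$, profit $|S|-k$ to item $n$, and profit 0 to the rest. Then $W(w)=|S|$, whereas $w^Tx^S\ge\rho(2-\eta)|S|$. So $x^S$ lies outside the projection $Q$ of any $\epsilon$-approximate formulation. Lemmas 1.4 and 3.1 now give

$$m^{d+1}\ \ge\ \tfrac12e^{\sigma k/3}\ \ge\ 2^{\gamma n}$$

for a suitable $\gamma=\gamma(\epsilon)>0$.

Finally, each $x_j$ is bounded above on $Q$. By duality, each of the corresponding $n$ unit vectors lies in the row space of $(A,A')$. Hence $m\ge n$. ■

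### 3.2 Two rows

Theorem 1.3 needs a different argument. The starting point is that, in a formulation with few variables, every implied inequality follows from few constraints.

We combine this observation with known tools. Two rows can encode an equation, as in [14]. We use the equation to embed a lifted system of parity constraints, as in [10]. The analysis follows the entropy method of [5], with the partitioning procedure of [11] and Grigoriev's pseudo-distribution [12].

There is an absolute constant $h\in(0,3]$ such that, for every even $k\ge4$, some cubic graph $(V,E)$ on $k$ vertices satisfies

$$|\partial Y|\ge h|Y|\qquad\text{for all }Y\subseteq V\text{ with }|Y|\le k/2.\tag{14}$$

Here $\partial Y$ is the set of edges leaving $Y$. For large $k$ this follows from [4], and for bounded $k$ any connected cubic graph will do.

Put $\gamma_0=h/100$ and let $\epsilon\le\gamma_0$. Let $k$ be the largest even integer not exceeding $1/(2\epsilon)$, so that $k\ge1/(4\epsilon)\ge4$. Fix a graph satisfying (14) and orient its edges. Let $q=\lfloor(n/k)^{1/3}\rfloor$ and $[q]=\{1,\dots,q\}$.

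**The instance.** There is an item $(v,\alpha)$ for each vertex $v$ and each labeling $\alpha$ of the three edges at $v$ by elements of $[q]$. The remaining $n-kq^3$ items are too heavy to fit and will have profit zero, so we ignore them. For $p\in[q]^E$, let $J_p$ be the set of the $k$ items that agree with $p$.

Attach to $(v,\alpha)$ an integer vector indexed by $V\cup E$. Its entry is $k-1$ at $v$ and $-1$ at every other vertex. At an edge $e$, its entry is $\alpha_e$ if $e$ enters $v$, $-\alpha_e$ if $e$ leaves $v$, and 0 otherwise. The vectors of $k$ items sum to zero exactly when the items form some $J_p$.

Read the vector of item $j$ as the signed digits of an integer $g_j$, in a base larger than $k(k+q)$. For a set $J$ of $k$ items, $g(J)=0$ then holds exactly when $J$ is some $J_p$. With $M>\max_j|g_j|$, the two rows are

$$\sum_j(M+g_j)x_j\le kM,\qquad\sum_j(M-g_j)x_j\le kM .$$

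Adding them shows that feasible sets have at most $k$ items. The feasible sets with exactly $k$ items are the sets $J_p$.

**The objectives.** Fix $\chi\in\{0,1\}^V$ with an odd number of ones. For $z\in\{0,1\}^E$ put

$$\sigma_v(z)=(-1)^{\chi_v+\sum_{e\ni v}z_e},\qquad\phi(z)=\frac12\sum_v(1-\sigma_v(z))-\frac12 .$$

Note that $\prod_v\sigma_v(z)=-1$ and $\phi(z)\le k$.

For $f\in\{0,1\}^{E\times[q]}$ write $f(p)=(f_{e,p_e})_{e\in E}$. Let $w^f$ give item $(v,\alpha)$ profit 1 if $\chi_v+\sum_{e\ni v}f_{e,\alpha_e}$ is even, and profit 0 otherwise. Since some $\sigma_v$ always equals $-1$, we have $W(w^f)\le k-1$. Moreover,

$$k-\tfrac12-w^f(J_p)=\phi(f(p)).$$

Consider an $\epsilon$-approximate formulation (2). It implies $(w^f)^Tx\le(k-1)/(1-\epsilon)\le k-\frac12$. A basic optimal dual solution derives this bound from at most $n+d$ constraints.

Choose a lift of each $J_p$, and let $u_i(p)\ge0$ be the slack of constraint $i$ at that lift. Put $u_0=1$. Then

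$$\phi(f(p))=\sum_{i=0}^mu_i(p)\lambda_i(f),\tag{15}$$

where $\lambda(f)\ge0$ has at most $n+d+1$ nonzero entries. Drop the terms in which $u_i$ is identically zero, and rescale the others so that $\max_pu_i(p)=1$. Then (15) gives

$$\lambda_i(f)\le k,\qquad\sum_i\lambda_i(f)\le k(n+d+1).\tag{16}$$

Below, $\mathbf E$ denotes the average over independent uniform arguments, and $r=hk/4$.

**Lemma 3.2** *There is a function $\psi:\{0,1\}^E\to[-2^k,2^k]$ with $\mathbf E[\psi\phi]=-1/2$ whose average is nonnegative on every subcube with at most $r$ fixed coordinates.*

*Proof.* Put $\sigma_Y=\prod_{v\in Y}\sigma_v$ and $\psi=\sum_{|Y|\le k/4}\sigma_Y$. Up to sign, $\sigma_Y(z)$ equals $\prod_{e\in\partial Y}(-1)^{z_e}$, and $\sigma_Y\sigma_{Y'}=\sigma_{Y\triangle Y'}$. The graph is connected, so $\mathbf E\sigma_Y=0$ unless $Y$ is $\emptyset$ or $V$. Hence $\mathbf E\psi=1$ and $\mathbf E[\psi\sigma_v]=1$ for every $v$. This gives $\mathbf E[\psi\phi]=-1/2$.

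Fix the coordinates in a set $I$ with $|I|\le r$. On the resulting subcube, $\sigma_Y$ is constant if $\partial Y\subseteq I$, and has average zero otherwise. The sets $Y$ with $|Y|\le k/4$ and $\partial Y\subseteq I$ form a group under symmetric difference. Indeed, the symmetric difference of two of them has size at most $k/2$ and boundary in $I$, so by (14) its size is at most $k/4$. The average of $\psi$ on the subcube is the sum of a $\pm1$ character over this group, which is nonnegative. ■

**Lemma 3.3** *Let $u:[q]^E\to[0,1]$ and $\lambda:\{0,1\}^{E\times[q]}\to[0,k]$, with $\mathbf E\lambda\ge ke^{-\Delta}$. Then*

$$\mathbf E\big[\psi(f(p))\,u(p)\lambda(f)\big]\ \ge\ -2^k\,(\mathbf E\lambda)\Big(q^{-r/2}+(\mathbf Eu)\sqrt{2\Delta}\,q^{-1/4}\Big).$$

*Proof.* We split $u$ into pieces. While the remaining function has average greater than $q^{-r/2}$, draw $p$ with probability proportional to that function. Choose a maximal $I\subseteq E$ for which some $\pi\in[q]^I$ has

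$$\Pr[p_I=\pi]\ge q^{-|I|/2}.$$

The empty set qualifies, so $I$ exists. This probability is less than $q^{-|I|+r/2}$, so $|I|<r$. Split off, as one piece, the restriction of the remaining function to $\{p:p_I=\pi\}$. The support shrinks at each step, so the process ends. The final remainder contributes at least $-2^k(\mathbf E\lambda)q^{-r/2}$.

Now draw $p$ proportionally to one piece and, independently, draw $f$ proportionally to $\lambda$. By the maximality of $I$,

$$\Pr[p_e=y]\le q^{-1/2}\qquad\text{for all }e\notin I,\ y\in[q].\tag{17}$$

It suffices to show that $\psi(f(p))$ has expectation at least $-2^k\sqrt{2\Delta}\,q^{-1/4}$, since the averages of the pieces sum to at most $\mathbf Eu$.

Order the bits of $f$ so that the bits $f_{e,\pi_e}$, $e\in I$, come first. Let $\Delta_{e,y}\ge0$ be $\ln2$ minus the entropy, in nats, of $f_{e,y}$ conditioned on all earlier bits. The sum of these numbers is the relative entropy of $f$ with respect to the uniform distribution. This is at most $\ln(k/\mathbf E\lambda)\le\Delta$.

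Let $\nu$ be the distribution on $\{0,1\}^E$ that has the bits $f_{e,\pi_e}$ on $I$ and independent uniform bits elsewhere. By Lemma 3.2, $\psi$ has nonnegative expectation under $\nu$. For fixed $p$, the relative entropy of $f(p)$ with respect to $\nu$ is at most $\sum_{e\notin I}\Delta_{e,p_e}$. This follows from the chain rule, because conditioning does not increase entropy.

By (17), the expectation of this bound over $p$ is at most $\Delta q^{-1/2}$. By Pinsker's inequality and the concavity of the square root, the distribution of $f(p)$ is within $\ell_1$-distance $\sqrt{2\Delta}\,q^{-1/4}$ of $\nu$. The claim follows since $|\psi|\le2^k$. ■

To finish, multiply (15) by $\psi(f(p))$ and average. Since $f(p)$ is uniform, the left side becomes $-1/2$. Define $\Delta$ by $e^\Delta=8k2^k(m+1)$. The terms with $\mathbf E\lambda_i<ke^{-\Delta}$ contribute at least $-1/8$ in total. To the others we apply Lemma 3.3. Using (16) and $\sum_i(\mathbf Eu_i)(\mathbf E\lambda_i)=\mathbf E\phi\le k$, we obtain

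$$\frac38\ \le\ k2^k\Big((n+d+1)\,q^{-r/2}+\sqrt{2\Delta}\,q^{-1/4}\Big).$$

For fixed $\epsilon$ we have $q=\Theta(n^{1/3})$. If $m\le2^{n^{1/7}}$, the second term in parentheses tends to zero as $n$ grows. Therefore

$$n+d+1=\Omega_\epsilon\big(n^{hk/24}\big),\qquad\text{where }\ \frac{hk}{24}\ge\frac h{96\,\epsilon}>\frac{\gamma_0}\epsilon\ge1 .$$

So $d\ge n^{\gamma_0/\epsilon}$ for all sufficiently large $n$, which proves Theorem 1.3. ■

## 4 Conclusion

For fixed $\epsilon<1/2$, Theorems 1.1 and 1.2 determine the worst-case trade-off between extra variables and constraints for one knapsack row, up to constants in the exponent. We have not determined how those constants depend on $\epsilon$. In particular, we do not know whether $o(n)$ extra variables are compatible with the $n^{O(1/\epsilon)}$ constraints of [2].

The same question can be asked for a covering row $\sum_ja_jx_j\ge a_0$. Our proof uses the packing structure in Lemma 2.4, where a feasible set contains few valuable items and a fractional item can be dropped. The covering case appears to need a different argument.
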